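\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\IZ}{\mathbb Z}
\newcommand{\IC}{\mathbb C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\be}{\mathbf e}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title{Blind Ptychography with Arbitrary Masks and Scans:\\
A Sharp Uniqueness Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Blind ptychography is analyzed for general scans and any nonvanishing square
mask, with no prior constraint on the estimates. It is proved that a generic
object and the mask are determined, up to scaling and an affine phase, if and
only if the scan satisfies three explicit conditions on a finite graph. The
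conditions do not involve the mask. Thus, for generic objects, the random mask
and the mask phase constraint in the theory of Fannjiang and Chen can be
dropped, and their sufficient mixing condition is replaced by an exact one.

As consequences, the least number of diffraction patterns for an $n\times n$
object and an $m\times m$ mask is $n^2/(m^2-1)+O(n/m)$, and the smallest
possible value of the largest overlap in a scan is asymptotically $25\%$ of the
mask area.
\end{abstract}

\maketitle

\section{Introduction}

Ptychography images an extended object by moving a localized illumination, the
mask, across it and recording a far-field intensity at each position. The
problem is called blind when the mask has to be found together with the object.
Algorithms for this joint reconstruction have been in use since
\cite{T08,T09}, and their success depends on where the mask is placed. A regular
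raster produces periodic artifacts \cite{T09}, and experimenters have turned to
irregular scans such as the Fermat spiral \cite{Huang}. Ambiguities that persist
in spite of overlap are still being reported \cite{Ribet}.

The closest earlier work is that of Fannjiang and Chen \cite{FC}; see also the
survey \cite{FS}. Their theory has two stages. The first assumes a mask with
independent random phases, large overlaps, an anchoring condition on supports,
and the \emph{mask phase constraint} (MPC), which requires the phase of the mask
to be known within $\pi/2$ at every pixel. It concludes that, with high
probability, each exit wave is determined up to a constant phase
\cite[Theorem 3.3]{FC}. This is called local uniqueness. The second stage shows
that, for nonvanishing objects, a \emph{mixing property} of the scan turns local
uniqueness into global uniqueness \cite[Theorem 8.3]{FC}. The main examples are
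perturbed rasters with an overlap of about $50\%$ or more.

Taking local uniqueness as a hypothesis, Fannjiang \cite{F19} classified the
ambiguities of the regular raster. In one dimension, Bendory, Edidin and Eldar
\cite{BEE} and Bendory, Cheng and Edidin \cite{BCE} proved that a generic pair
of object and mask is determined, up to the raster ambiguities, by a nearly
optimal number of samples. They need no phase constraint, but their shifts are
equally spaced.

These results do not decide which scans give uniqueness, nor what happens for a
prescribed mask about which nothing is known. The least number of diffraction
patterns is posed as an open problem in \cite[Section 9]{FC}. We settle the
first two questions for generic objects, and the third to leading order.

\subsection{Set-up and inherent ambiguities}

Let $m\ge2$ and let $\cM=\{0,\dots,m-1\}^2$ be the mask domain. Put
$N=(m-1,m-1)$ and $x^*=N-x$, so that $x\mapsto x^*$ reflects $\cM$ through its
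center. The object lives in a group $\Gamma$, which is either the torus $\IZ_n^2$
with $n\ge 2m-1$ (periodic boundary condition) or the plane $\IZ^2$. In both
cases
\begin{equation}\label{embed}
\text{distinct vectors of $\cM-\cM$ remain distinct in $\Gamma$.}
\end{equation}
In particular, $2d\ne0$ in $\Gamma$ for every nonzero $d\in\cM-\cM$.

A \emph{scan} is a finite nonempty set of shifts $\cT\subset\Gamma$. In the
planar case we exclude degenerate scans by assuming that $\cT$ stays
non-collinear when any two of its points are removed. The sets $\cM^t=\cM+t$,
$t\in\cT$, are the \emph{blocks}, and their union $\Omega$ is the object domain.
A mask $\mu\in\IC^{\cM}$ and an object $f\in\IC^\Omega$ produce the exit waves
\[
\psi_t(x)=\mu(x)f(x+t),\qquad x\in\cM,\ t\in\cT,
\]
and the diffraction patterns $|\sum_x\psi_t(x)e^{-2\pi i x\cdot w}|^2$. As in
\cite{FC}, these are sampled on the uniform $(2m-1)\times(2m-1)$ grid, which
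determines them for all $w$.

A \emph{solution} is any pair $(\nu,g)\in\IC^{\cM}\times\IC^\Omega$ with the
same patterns as $(\mu,f)$. Let $\chi(y)=e^{ir\cdot y}$ be a character of
$\Gamma$, $\kappa$ a nonzero complex number and $\theta$ a real number. The pair
\begin{equation}\label{inherent}
\nu=e^{i\theta}\kappa^{-1}\chi^{-1}\mu,\qquad g=\kappa\chi f
\end{equation}
has exit waves $e^{i\theta}\chi(t)\psi_t$ and is therefore a solution. These are
the \emph{inherent} solutions. We say that $(\mu,f)$ is \emph{determined} if
there are no others.

A statement holds for \emph{generic} $f$ if it holds off the zero set of a
nonzero polynomial in the real and imaginary parts of $f$, and hence on an open
set of full measure. We call a scan \emph{complete} if, for every nonvanishing
mask $\mu$, the pair $(\mu,f)$ is determined for generic $f$.

\subsection{Contributions}\label{sec:contrib}

Our criterion is phrased in terms of a graph on the pixels of the mask. Call
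$(x,t)\in\cM\times\cT$ a \emph{cell}, with mask pixel $x$, shift $t$ and object
pixel $x+t$. The \emph{overlap graph} $G$ has vertex set $\cM$. Its edges are the
pairs of distinct cells
\[
\{(x,t),(x',t')\}\qquad\text{with}\qquad x+t=x'+t',
\]
and such an edge joins $x$ to $x'$. Necessarily $x\ne x'$ and $t\neq t'$. A cycle
is a connected subgraph with all degrees equal to two, so two parallel edges form
a cycle. An edge or a cycle \emph{meets} $S\subseteq\cT$ if one of its cells has
its shift in $S$.

Assign the vector $\delta_t-\delta_{t'}\in\IZ^{\cT}$ to a step from $(x,t)$ to
$(x',t')$, where $\delta$ denotes a unit point mass. Let $L$ be the lattice
generated by the sums of these vectors around the cycles of $G$. It is contained
in the lattice of affine relations among the shifts,
\[
R=\Big\{k\in\IZ^{\cT}:\ \sum_tk_t=0,\quad \sum_tk_t\,t=0\text{ in }\Gamma\Big\}.
\]
Finally, call a shift $t$ a \emph{hinge} if exactly one cycle of $G$ meets
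$\{t\}$, and this cycle can be oriented so that it leaves each of its vertices
$x$ through the cell $(x,t)$.

The main result (Theorem \ref{main}) is that a scan is complete if and only if
\begin{itemize}
\item[(C1)] $G$ is connected,
\item[(C2)] $L=R$,
\item[(C3)] no shift is a hinge.
\end{itemize}
If one of these fails, then uniqueness fails for every nonvanishing mask and
almost every object. The conditions can be tested by graph searches and integer
linear algebra. The mask may be flat, Fresnel or random, and neither MPC nor a
support condition is imposed on $(\nu,g)$.

We keep the division into a local and a global stage, and the phase drift
equation, from \cite{FC}. The new difficulty is that without MPC any subset of
the exit waves might be replaced by their twin images. Theorem \ref{structure}
shows that, when $G$ is connected, at most one cycle can meet such a subset. This
reduces all twin ambiguities to hinges. Hinges are usually easy to exclude
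(Proposition \ref{nohinge}), but they do occur (Example \ref{exhinge}).

Some objects must be excluded once MPC is dropped. For a random mask and a class
of scans that includes the slightly perturbed rasters of \cite{FC}, Theorem
\ref{fixed} identifies the nonvanishing exceptions exactly, and gives uniqueness
with probability one for every other nonvanishing object. Theorems \ref{count}
and \ref{overlap} give the optimal number of patterns and the optimal overlap.

Section \ref{sec:one} recalls what one diffraction pattern determines, and
Section \ref{sec:drift} solves the phase drift equation. Twin images are analyzed
in Section \ref{sec:local}, and the criterion is proved in Section
\ref{sec:global}. Exceptional objects and optimal scans occupy Sections
\ref{sec:fixed} and \ref{sec:opt}. Section \ref{sec:con} discusses limitations,
and the appendix contains the combinatorial part of the proof.

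\section{One coded diffraction pattern}\label{sec:one}

The twin image of $\psi\in\IC^{\cM}$ is $\psi^\dagger(x)=\overline{\psi(x^*)}$.
It has the same diffraction pattern as $\psi$. The next lemma is classical
\cite{Hayes,HM}; its use with random masks is due to Fannjiang \cite{F12}.

\begin{lemma}\label{single}
There is a nonzero polynomial $\Delta$ on $\IC^{\cM}$ with the following
property. If $\Delta(\psi)\ne0$, then $\psi$ is nonvanishing, and every
$\varphi\in\IC^{\cM}$ with the same diffraction pattern is $\lambda\psi$ or
$\lambda\psi^\dagger$ with $|\lambda|=1$.
\end{lemma}

\begin{proof}
Let $P_\psi(z)=\sum_x\psi(x)z^x$. If $\psi$ is nonvanishing and $P_\psi$ is
reducible, then $P_\psi$ is a product of nonconstant factors of bidegrees $(p,q)$
and $(p',q')$ with $p+p'=q+q'=m-1$. Such products lie in an algebraic set of
dimension at most
\[
(p+1)(q+1)+(p'+1)(q'+1)-1=m^2-pq'-p'q<m^2.
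\]
Choose $\Delta\neq0$ vanishing on these finitely many sets and on the coordinate
hyperplanes. Equality of the patterns means
$P_\varphi P_{\varphi^\dagger}=P_\psi P_{\psi^\dagger}$. If $\Delta(\psi)\ne0$,
the irreducible polynomial $P_\psi$ divides $P_\varphi$ or $P_{\varphi^\dagger}$.
The quotient is constant by degree, and it has modulus one because the patterns
agree.
\end{proof}

Suppose that $\Delta(\psi_t)\ne0$ for all $t$. Then every solution is
nonvanishing, and there are a set $S\subseteq\cT$ and unimodular \emph{block
phases} $\lambda_t$ such that $a=\nu/\mu$ and $h=g/f$ satisfy
\begin{equation}\label{twin}
a(x)h(x+t)=\lambda_t\,\rho_S(x,t),\qquad
\rho_S(x,t)=\begin{cases}\psi_t^\dagger(x)/\psi_t(x),&t\in S,\\
1,&t\notin S.\end{cases}
\end{equation}
We call $S$ a \emph{twin set} of the solution. Conversely, for any nonvanishing
$\mu$ and $f$, \eqref{twin} implies that $(a\mu,hf)$ is a solution.

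\section{Phase drift equation}\label{sec:drift}

Let $Z$ be the lattice of integer arrays $c$ on $\cM\times\cT$ with
\begin{equation}\label{Z}
\sum_tc(x,t)=0\quad(x\in\cM),\qquad\sum_{x+t=y}c(x,t)=0\quad(y\in\Omega).
\end{equation}
A \emph{circulation} on a graph is an integer flow with zero net outflow at each
vertex. It is a sum of unit flows around cycles. A circulation on $G$ defines an
array $c\in Z$, where $c(x,t)$ is the total flow out of $x$ along the edges
containing the cell $(x,t)$. Every $c\in Z$ arises in this way. Indeed, choose
one cell over each object pixel, and send the amount $c(\alpha)$ to it from each
other cell $\alpha$ over that pixel.

Put $k(c)_t=\sum_xc(x,t)$. Then $L=k(Z)$, and the inclusion $L\subseteq R$
follows from \eqref{Z} on writing $t=(x+t)-x$. We call $c$ \emph{balanced} if
$k(c)=0$. Multi-index notation is used throughout, as in
$\varphi^c=\prod_{x,t}\varphi(x,t)^{c(x,t)}$.

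\begin{lemma}\label{factor}
A nonvanishing array $\varphi$ on $\cM\times\cT$ has the form $a(x)h(x+t)$ if and
only if $\varphi^c=1$ for all $c\in Z$.
\end{lemma}

\begin{proof}
Necessity follows from \eqref{Z}. Conversely, suppose $\varphi^c=1$ on $Z$. Then
the ratios $\varphi(x,t)/\varphi(x',t')$ attached to the edges have product one
around each cycle. Hence they equal $a(x)/a(x')$ for some nonvanishing function
$a$, and $\varphi(x,t)/a(x)$ depends only on $x+t$.
\end{proof}

Relations of this kind among three equally spaced exit waves are used in
\cite[(3.4)]{BCE}.

For $S=\emptyset$, \eqref{twin} is a multiplicative form of the phase drift
equation of \cite{FC}:
\begin{equation}\label{drift}
a(x)h(x+t)=\lambda_t,\qquad|\lambda_t|=1.
\end{equation}
We call $(a,h)$ inherent if it consists of the multipliers in \eqref{inherent}.

\begin{prop}\label{propdrift}
The block phases in every solution of \eqref{drift} have the affine form
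$\lambda_t=e^{i\theta}\chi(t)$ if and only if {\rm(C2)} holds. Every solution of
\eqref{drift} is inherent if and only if {\rm(C1)} and {\rm(C2)} hold.
\end{prop}

\begin{proof}
Regard $\lambda$ as the character $k\mapsto\lambda^k$ of $\IZ^{\cT}$. By Lemma
\ref{factor}, it occurs in \eqref{drift} exactly when it is trivial on $L$. The
lattice $R$ is the kernel of the map $\IZ^{\cT}\to\IZ\times\Gamma$,
$\delta_t\mapsto(1,t)$. Since characters extend from subgroups, $\lambda$ is
affine exactly when it is trivial on $R$. The first claim follows because
characters separate the points of $\IZ^{\cT}/L$.

If $\lambda_t=e^{i\theta}\chi(t)$, then
$(a\chi)(x)\,(h/\chi)(x+t)=e^{i\theta}$. So $a\chi$ takes the same value at both
ends of each edge. Under (C1) it is constant, and $(a,h)$ is inherent. If (C1)
fails, take $a=2$ on one component of $G$ and $a=1$ elsewhere. Then
$h(x+t)=1/a(x)$ is well defined, and $(a,h)$ is not inherent. If (C2) fails,
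there is a solution with non-affine block phases, and it is not inherent either.
\end{proof}

\section{Local uniqueness without MPC}\label{sec:local}

For $S\subseteq\cT$ and $c\in Z$ define two integer functions on $\Omega$:
\[
A_Sc=\sum_{t\in S}\sum_xc(x,t)\,\delta_{x+t},\qquad
B_Sc=\sum_{t\in S}\sum_xc(x,t)\,\delta_{x^*+t}.
\]
Call $S$ \emph{admissible} if
\begin{align}
A_Sc&=B_Sc&&\text{for all }c\in Z,\label{ad1}\\
A_Sc&=0&&\text{for all balanced }c\in Z.\label{ad2}
\end{align}
This is a property of $S$ and the scan alone.

\begin{lemma}\label{generic}
Fix a nonvanishing mask. For generic $f$, every solution satisfies \eqref{twin}
with an admissible $S$.
\end{lemma}

\begin{proof}
Each $\Delta(\psi_t)$ is a nonzero polynomial in $f$, so for generic $f$ every
solution satisfies \eqref{twin} with some $S$. Lemma \ref{factor} gives, for all
$c\in Z$,
\begin{equation}\label{cyc}
1=\lambda^{k(c)}\rho_S^c=\lambda^{k(c)}\,\gamma\,\bar f^{\,B_Sc}f^{-A_Sc},
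\end{equation}
where $\gamma\ne0$ depends only on $\mu$, $S$ and $c$. If $c$ violates
\eqref{ad1}, taking moduli gives $|\gamma|^2(f\bar f)^{B_Sc-A_Sc}=1$. If
\eqref{ad1} holds and a balanced $c$ violates \eqref{ad2}, we get
$\gamma\,(\bar f/f)^{A_Sc}=1$. In either case, clearing denominators yields a
nontrivial polynomial equation in $f,\bar f$ that does not involve the solution.
Choose one such equation for each of the finitely many inadmissible sets $S$, and
discard the objects that satisfy one of them.
\end{proof}

The study of admissible sets rests on a symmetry of $G$. If
$\vep=\{(x,t),(x',t')\}$ is an edge, then $x^*+t'=x'^*+t$, so
\begin{equation}\label{mirror}
\vep^*=\{(x^*,t'),(x'^*,t)\}
\end{equation}
is an edge too. This \emph{mirror} is an involutive automorphism of $G$. It
reflects the mask pixels of an edge and exchanges its two shifts.

Suppose that three distinct blocks share a pixel $y=x_i+t_i$, with $i$ taken
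modulo $3$. The three cells form a triangle in $G$, and the mirror of this
triangle gives the array
\begin{equation}\label{tri}
c^\triangle=\sum_i\big(\delta_{(x_i^*,t_{i+1})}-\delta_{(x_{i+1}^*,t_i)}\big)\in Z.
\end{equation}
Each $t_i$ occurs once with each sign, so $c^\triangle$ is balanced. Moreover
\begin{equation}\label{Btri}
B_Sc^\triangle=\sum_{i:\,t_i\in S}
\big(\delta_{y+t_i-t_{i-1}}-\delta_{y+t_i-t_{i+1}}\big).
\end{equation}

\begin{lemma}\label{triple}
If $S$ is admissible and $t\in S$, then no pixel of $\cM^t$ lies in three blocks.
\end{lemma}

\begin{proof}
Otherwise use \eqref{Btri} with $t_1=t$. The vector $t_1-t_3$ differs from
$t_1-t_2$ and $t_2-t_3$ because the shifts are distinct. It differs from
$t_3-t_1$ by \eqref{embed}. So the positive term at $y+t_1-t_3$ is not cancelled,
and $B_Sc^\triangle\ne0$. This contradicts \eqref{ad1}--\eqref{ad2}.
\end{proof}

This already gives local uniqueness for generic objects when every block contains
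a pixel that is illuminated three times. General scans require the following
theorem, which is proved in Appendix \ref{app}.

\begin{theorem}\label{structure}
Suppose that $G$ is connected and $S$ is admissible. Then at most one cycle of
$G$ meets $S$. If $S=\{t\}$ and there is such a cycle, then $t$ is a hinge.
\end{theorem}

\section{Global uniqueness}\label{sec:global}

\begin{theorem}\label{main}
For any scan $\cT$ the following statements are equivalent.
\begin{itemize}
\item[(a)] For every nonvanishing mask $\mu$, the pair $(\mu,f)$ is determined
for generic $f$.
\item[(b)] For some nonvanishing mask $\mu$, the pair $(\mu,f)$ is determined for
all $f$ in a set of positive measure.
\item[(c)] Conditions {\rm(C1)}, {\rm(C2)} and {\rm(C3)} hold.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (a) implies (b).

\emph{(c) implies (a).} We first show that for distinct $t,s\in\cT$ there is
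$k\in R$ with $k_t\ne0=k_s$. In the plane, write $t$ as a rational affine
combination of three non-collinear points of $\cT\setminus\{t,s\}$ and clear
denominators. On the torus, take $k=n(\delta_t-\delta_u)$ for a third shift $u$.
A third shift exists, since otherwise all edges would have the same displacement
up to sign, by \eqref{embed}, and $G$ would be disconnected. Consequently the
projection of $R$ onto any one or two coordinates has full rank.

Now let $f$ be generic as in Lemma \ref{generic}, and consider a solution with
admissible twin set $S$. Suppose $S\ne\emptyset$. By Theorem \ref{structure}, the
projection of $L$ onto the coordinates in $S$ has rank at most one, and it has
rank zero if no cycle meets $S$. Since $L=R$, the set $S$ is a single shift and
some cycle meets it. This shift is a hinge, contrary to (C3). Hence
$S=\emptyset$, and the solution is inherent by Proposition \ref{propdrift}.

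\emph{(b) implies (c).} If (C1) or (C2) fails, Proposition \ref{propdrift} gives
a non-inherent solution for all nonvanishing $\mu$ and $f$.

Suppose that $t$ is a hinge, and let $X$ be the vertex set of its cycle. The
mirror of that cycle also meets $\{t\}$, so $X^*=X$. The oriented cycle
contributes the indicator $1_X$ to $c(\cdot,t)$, and all other cycles contribute
zero. Thus each $c\in Z$ has $c(\cdot,t)=j1_X$ for some integer $j$. For
nonvanishing $\mu$ and $f$ it follows that
\[
k(c)_t=j|X|,\qquad\rho_{\{t\}}^c=\omega^j,\qquad\text{where}\quad
\omega=\prod_{x\in X}\overline{\psi_t(x)}/\psi_t(x).
\]
Choose a unimodular $\lambda_t$ with $\lambda_t^{|X|}\omega=1$, and set the other
block phases equal to one. By Lemma \ref{factor}, \eqref{twin} can be solved with
$S=\{t\}$. The resulting solution has the exit wave $\lambda_t\psi_t^\dagger$ at
$t$. It is not inherent if $|\psi_t(0)|\ne|\psi_t(N)|$, which holds for generic
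$f$. So (b) fails.
\end{proof}

Condition (C3) can usually be checked at a glance.

\begin{prop}\label{nohinge}
A shift $t$ is not a hinge in either of the following cases:
\begin{itemize}
\item[(i)] some pixel of $\cM^t$ lies in three blocks;
\item[(ii)] {\rm(C2)} holds and the differences of the shifts in
$\cT\setminus\{t\}$ generate $\Gamma$.
\end{itemize}
\end{prop}

\begin{proof}
In case (i) there is a triangle that meets $\{t\}$ but has an edge that does not,
whereas every edge on the cycle of a hinge meets $\{t\}$. In case (ii), $t$ is an
integer affine combination of the other shifts, so some $k\in R=L$ has $k_t=1$.
For a hinge, $k_t$ would be a multiple of $|X|\ge2$.
\end{proof}

\begin{rmk}
The conclusion of \cite[Theorems 7.4, 7.5 and 8.3]{FC} is that \eqref{drift} has
only inherent solutions, which is (C1) together with (C2). So any scheme covered
by those theorems whose shifts all pass test (i) or (ii) is complete. This
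includes the perturbed rasters there in which each $2\times2$ group of
neighboring blocks has a common pixel.
\end{rmk}

The next example shows that (C3) does not follow from (C1) and (C2). The phase
drift equation alone therefore cannot decide uniqueness.

\begin{ex}\label{exhinge}
Let $\Gamma=\IZ^2$, let $m\ge4$ be even, and put $\cT=\{0\}\cup\cT'$, where
\[
\cT'=\{N,-N\}\cup\{(p,q):\ p\text{ odd},\ m\le\max(|p|,|q|)\le2m\}.
\]
The blocks of $\cT'$ are connected through overlaps. The edges between them
preserve the parity of the first coordinate and include all steps $2\be_1$ and
$\be_2$, where $\be_1=(1,0)$ and $\be_2=(0,1)$. So these edges divide $\cM$ into
two components. The only other edges are $\{(N,0),(0,N)\}$ and
$\{(0,0),(N,-N)\}$. Both join the pixels $0$ and $N$, which lie in different
components. Thus (C1) holds and the shift $0$ is a hinge.

In a solution of \eqref{drift}, the ratios $a(x+2\be_1)/a(x)$ and
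$a(x+\be_2)/a(x)$ are unimodular constants. After dividing by an inherent
solution we have $a=1$ on even columns and $a=\beta$ on odd columns. Then
$\lambda_t$ equals a constant $\lambda'$ on $\cT'$. The two remaining edges give
$\lambda_0/\lambda'=\beta$ and $\lambda_0/\lambda'=1/\beta$. Hence $\beta=\pm1$
and $\lambda_{(p,q)}=\lambda_0\beta^p$ on $\cT$. The block phases are affine, so
(C2) holds. Nevertheless, almost every object has a second solution in which the
central exit wave is replaced by its twin.
\end{ex}

\section{Exceptional objects under a random mask}\label{sec:fixed}

Theorem \ref{main} cannot hold for all objects: if $f\equiv1$, then
$(\mu^\dagger,f)$ is a solution for any scan. Another instance is
\cite[Example 4.1]{FC}. Call a nonvanishing object \emph{reversible} if there are
$b\in\IC^{\cM}$, $g\in\IC^\Omega$ and unimodular $\lambda_t$ with
\begin{equation}\label{rev}
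b(x)g(x+t)=\lambda_t\overline{f(x^*+t)},\qquad x\in\cM,\ t\in\cT.
\end{equation}
This is a strong restriction. By Lemma \ref{factor} and \eqref{Btri} with
$S=\cT$, a reversible object satisfies
\begin{equation}\label{six}
\prod_{i=1}^3f(y+t_i-t_{i-1})=\prod_{i=1}^3f(y+t_i-t_{i+1})
\end{equation}
at every pixel $y$ shared by three blocks $\cM^{t_1},\cM^{t_2},\cM^{t_3}$. A
single violation of \eqref{six} thus certifies that $f$ is not reversible.

Call a scan \emph{triply connected} if, for every partition of $\cT$ into two
nonempty parts, there are three blocks with at least two common pixels whose
shifts do not all lie in one part. A perturbed raster has this property if each
$2\times2$ group of neighboring blocks has two common pixels.

\begin{theorem}\label{fixed}
Let $\cT$ be triply connected and satisfy {\rm(C1)} and {\rm(C2)}. Let $f$ be any
nonvanishing object. Let $\mu$ have prescribed nonzero moduli and independent
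phases $\theta(x)$, each with a density. Then the following hold with probability
one.
\begin{itemize}
\item[(i)] If $f$ is not reversible, then $(\mu,f)$ is determined.
\item[(ii)] If $f$ is reversible, there are exactly two solutions up to the
transformations \eqref{inherent}.
\end{itemize}
\end{theorem}

\begin{proof}
Each $\Delta(\psi_t)$ is a nonzero trigonometric polynomial in the phases. So
almost surely every solution satisfies \eqref{twin}.

Let $S$ be a nonempty proper subset of $\cT$. Choose three blocks as in the
definition, labelled so that $t_1$ is separated from $t_2,t_3$ by $S$. For a
common pixel $y=x_i+t_i$, the vector $x_2-x_3$ does not depend on $y$, so
$x_3=x_2^*$ holds for at most one $y$. Choose $y$ with $x_3\ne x_2^*$. By
\eqref{Z} and \eqref{tri},
\[
\sum_{t\in S}c^\triangle(\cdot,t)=\pm c^\triangle(\cdot,t_1)
=\pm(\delta_{x_3^*}-\delta_{x_2^*}).
\]
If $S$ is a twin set, then $\rho_S^{c^\triangle}=1$ by \eqref{cyc}. Hence
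\[
\theta(x_3)+\theta(x_3^*)-\theta(x_2)-\theta(x_2^*)
\]
takes a value modulo $2\pi$ that is fixed by $f$. This has probability zero,
because $\{x_2,x_2^*\}$ and $\{x_3,x_3^*\}$ are disjoint. So almost surely only
$S=\emptyset$ and $S=\cT$ occur.

The solutions with $S=\cT$ are exactly the pairs $(b\mu^\dagger,g)$ satisfying
\eqref{rev}. The quotient of two solutions with the same twin set solves
\eqref{drift}, so it is inherent by Proposition \ref{propdrift}. Finally, the two
classes can coincide only if $\psi_t^\dagger$ is a multiple of $\psi_t$. That
would fix $\theta(0)+\theta(N)-\theta(\be_1)-\theta(\be_1^*)$ modulo $2\pi$,
which again has probability zero.
\end{proof}

\section{Optimal scans}\label{sec:opt}

In this section $\Gamma=\Omega=\IZ_n^2$. Let $Q(n,m)$ be the least number of
shifts in a complete scan.

\begin{theorem}\label{count}
For $m\ge2$ and $n\ge2m-1$,
\[
1+\frac{n^2-1}{m^2-1}\ \le\ Q(n,m)\ \le\
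\frac{(n+2m-2)^2}{m^2-1}+2\Big\lceil\frac n{m-1}\Big\rceil+1 .
\]
In particular $Q(n,m)=n^2/(m^2-1)+O(n/m)$, with an absolute implied constant.
\end{theorem}

For comparison, a slightly perturbed raster with $50\%$ overlap uses about
$4n^2/m^2$ patterns. Product scans with uneven steps, which
\cite[Theorem 7.4]{FC} also allows, can be sparser, but they use at least
$n^2/(m-1)^2$ patterns if consecutive blocks overlap.

\begin{proof}
Consider a complete scan with $Q$ shifts. A linear dependency among the $m^2+n^2$
equations \eqref{Z} is a pair of real functions with $u(x)+v(x+t)=0$ on all
cells. By (C1), $u$ is constant. So $Z$ has rank $Qm^2-m^2-n^2+1$. By (C2), $Z$
maps onto $R$, which has rank $Q-1$. This gives $(Q-1)(m^2-1)\ge n^2-1$.

For the upper bound we use the lattice tiling by notched squares
(cf.\ \cite{Stein}). Let
\[
\Lambda=\{(p,q)\in\IZ^2:\ p+mq\equiv0\bmod(m^2-1)\}.
\]
Expansion in base $m$ shows that $\cM\setminus\{N\}$ is a fundamental domain for
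$\Lambda$, and that $N\in\Lambda$. Let $\cT$ be the image in $\IZ_n^2$ of
$\cT_1\cup\cT_2\cup\{\be_1,\be_2\}$, where
\[
\cT_1=\Lambda\cap[1-m,n-1]^2,\qquad
\cT_2=\{j(m-1)\be_i:\ i=1,2,\ 0\le j<n/(m-1)\}.
\]
The blocks of $\cT_1$ cover $\{0,\dots,n-1\}^2$. The translates of
$\cM\setminus\{N\}$ by $\cT_1$ are disjoint and lie in a square of $n+2m-2$
pixels on a side. This gives the stated bound on $|\cT|$.

The blocks of $\cT_2$ form two closed chains of overlapping blocks, which cover
the two coordinate axes of the torus. If $t\in\cT_1$ has a negative coordinate,
its block meets an axis. Otherwise $t-N\in\cT_1$, and the blocks at $t$ and $t-N$
share a pixel. Hence all blocks are connected through overlaps.

Consider a solution of \eqref{drift}. The shifts $0,\be_1,\be_2$ give
$a(x)/a(x+\be_i)=\lambda_{\be_i}/\lambda_0$, so $a=a(0)\chi^{-1}$ for a character
$\chi$ of $\IZ^2$. Then $\lambda_{t+d}=\chi(d)\lambda_t$ whenever $t,t+d\in\cT$
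and $d\in\cM-\cM$. Going around the two chains gives $\chi(n\be_i)=1$, so $\chi$
is a character of $\IZ_n^2$. By connectedness $\lambda_t=\lambda_0\chi(t)$, and
the solution is inherent. Thus (C1) and (C2) hold.

The blocks at $0,\be_1,\be_2$ share the pixel $(1,1)$, so these shifts pass test
(i) of Proposition \ref{nohinge}. All other shifts pass test (ii). The scan is
complete by Theorem \ref{main}.
\end{proof}

The scan just constructed contains three nearly coincident blocks. The next
theorem shows how small all the overlaps can be at once.

\begin{theorem}\label{overlap}
Every complete scan has two blocks with at least $m^2/4$ common pixels. If
$m\ge4$ and $n=q(m-1)$ with an integer $q\ge4$, there is a complete scan with
$q^2+3$ shifts in which any two blocks have at most $(m+3)^2/4$ common pixels.
\end{theorem}

\begin{proof}
By (C1), the pixel $(\lfloor m/2\rfloor,\lfloor m/2\rfloor)$ is an end of some
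edge. The two shifts of that edge differ by at most $m/2$ in each coordinate,
which proves the first claim.

Put $\tau=m-1$ and $u=\lfloor\tau/2\rfloor$. To the raster $\tau\IZ_n^2$ add the
shifts
\[
s_0=(u,u),\qquad s_i=s_0+(2\tau+1)\be_i\quad(i=1,2).
\]
Two raster blocks, or two added blocks, share at most $m$ pixels. Each coordinate
of an added shift is at distance at least $\tau/2-1$ from $\tau\IZ$. So an added
block shares at most $(m-\tau/2+1)^2=(m+3)^2/4$ pixels with a raster block.

In a solution of \eqref{drift}, we have
$\lambda_{t+\tau\be_i}/\lambda_t=a(0)/a(\tau\be_i)$ for all raster shifts $t$. So
$\lambda/\lambda_0$ is a character of the raster, and it extends to $\IZ_n^2$.
After dividing by an inherent solution we have $\lambda=1$ on the raster. Then
$h$ is $\tau$-periodic in both directions and $a=1/h$ on $\cM$. The added shifts
give $h(y+s_j)=\lambda_{s_j}h(y)$ for $y\in\cM$, and hence for all $y$. Since
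$s_i-s_0\equiv\be_i$ modulo $\tau$, the ratios $h(y+\be_i)/h(y)$ are unimodular
constants. The solution is inherent, so (C1) and (C2) hold.

Every block contains a raster point, and such a pixel lies in four blocks. So
(C3) holds by Proposition \ref{nohinge}.
\end{proof}

\section{Conclusion and discussion}\label{sec:con}

For generic objects, uniqueness in blind ptychography is a property of the scan
alone, and (C1)--(C3) characterize it. Each condition excludes one kind of
ambiguity. Condition (C1) excludes the exchange of a nonconstant factor between
mask and object, as in the raster grid pathology. Condition (C2) excludes
non-affine block phases, and (C3) excludes the one remaining way for a twin image
to enter.

The results concern exact, oversampled data, with a nonvanishing square mask and,
on the torus, $n\ge2m-1$. They say nothing about noise, and we do not claim that
the sparse scans of Section \ref{sec:opt} are well conditioned. Objects with
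zeros, which the local theorems of \cite{FC} allow, are not treated. For a
prescribed object we have removed MPC only on triply connected scans. Finally,
the scan of Example \ref{exhinge} leaves some pixels next to the central block
unlit. We do not know whether (C3) follows from (C1) and (C2) when the blocks
cover the torus.

\appendix

\section{Proof of Theorem \ref{structure}}\label{app}

We use some standard graph theory. A \emph{bridge} is an edge on no cycle; every
circulation vanishes on it. On the other edges, lying on a common cycle is an
equivalence relation. Its classes are the $2$-connected components, which we call
\emph{lobes}. Two non-bridge edges are \emph{in series} if their flows agree, up
to a fixed sign, in every circulation. Edges in series lie on the same cycles,
and hence in the same lobe.

\begin{lemma}\label{deg1}
If two distinct edges in series share a vertex, that vertex has degree two in
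their lobe.
\end{lemma}

\begin{proof}
A third edge of the lobe at this vertex would lie on a cycle with the first. That
cycle would also contain the second, and so have three edges at one vertex.
\end{proof}

The next lemma is the simplest case of a theorem of Mader \cite{Mader} and Lick
\cite{Lick} on minimally edge-connected graphs. We give the standard proof, which
allows parallel edges.

\begin{lemma}\label{deg2}
Suppose that a finite multigraph has at least one edge and no bridge, and that
each edge is in series with another edge. Then it has no loops, and it has a
vertex of degree two.
\end{lemma}

\begin{proof}
A loop is a cycle by itself, so there are none. Pass to a connected component
that has edges, with vertex set $V$. Let $D(U)$ be the number of edges leaving
$U$. Then $D(U)\ge2$ for $\emptyset\ne U\subsetneq V$. Deleting an edge in series
with $\vep$ turns $\vep$ into a bridge. So every edge $\vep$ leaves some set $W$
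with $D(W)=2$.

Take a smallest set $U$ with $D(U)=2$, and suppose $|U|\ge2$. Then $U$ contains
both ends of some edge, since otherwise $D(U)\ge4$. Choose $W$ for this edge.
Both $U\cap W$ and $U\setminus W$ are nonempty. If $U\cup W=V$, then
$V\setminus W$ is a proper subset of $U$, contrary to minimality. Otherwise
\[
D(U\cap W)\le D(U)+D(W)-D(U\cup W)\le2,
\]
again contrary to minimality. So $U$ is a single vertex.
\end{proof}

Now let $S$ be admissible. Call an edge \emph{active} if it meets $S$. An active
edge is \emph{inner} if both its shifts are in $S$, and \emph{mixed} otherwise.
The mirror preserves these types. By Lemma \ref{triple}, a cell of an active edge
belongs to no other edge. So the value of $c\in Z$ at this cell is just the flow
along that edge, directed away from the cell. We call the other cell of the edge
its \emph{partner}.

\subsection*{Step 1: local identities}
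Let $t\in S$ and $c\in Z$, and let $(x',t')$ be the partner of $(x,t)$ if there
is one. Then
\begin{align}
&c(x^*,t)=0&&\text{if $(x,t)$ belongs to no edge},\label{r1}\\
&c(x^*,t)=c(x,t)=c(x'^*,t)=c(x',t)&&\text{if }t'\notin S,\label{r2}\\
&c(x^*,t)=-c(x'^*,t')&&\text{if }t'\in S.\label{r3}
\end{align}
Indeed, evaluating \eqref{ad1} at the pixel $x+t$ and using \eqref{Z} gives
\eqref{r1}, \eqref{r3} and the first equality in \eqref{r2}.

For the second equality, take a circulation representing $c$, and let $c^*$ be
the array of its mirror image. The mirror exchanges the two shifts in each step,
so $k(c^*)=-k(c)$ and $c+c^*$ is balanced. Evaluating \eqref{ad2} at $x+t$ gives
$c(x,t)+c^*(x,t)=0$. By \eqref{mirror}, $c^*(x,t)=c(x^*,t')=-c(x'^*,t)$. This
proves the second equality. The third is the first, applied to the cell
$(x'^*,t)$ of the mirror edge.

\subsection*{Step 2: lobes with a mixed edge}
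We show that such a lobe is a mirror-invariant cycle whose edges are all active
and in series.

Let $K$ be the class of edges in series with a given non-bridge mixed edge. By
\eqref{r2}, $K$ contains the mirror of that edge, and therefore $K^*=K$. Call an
active edge of $K$ \emph{good} if, for each of its cells $(x,t)$ with $t\in S$,
the cell $(x^*,t)$ belongs to an edge of $K$. By \eqref{r2}, all mixed edges of
$K$ are good. By \eqref{r3}, an inner edge of $K$ is good as soon as the
condition holds for one of its two cells. Let $H\subseteq K$ consist of the good
edges and their mirrors.

Let $\vep=\{(x,t),(x',t')\}$ be good. We claim that $x$ and $x^*$ each lie on two
edges of $H$. As $H^*=H$, it suffices to treat one of them. If $t\in S$, the cell
$(x^*,t)$ belongs to an edge $\eta\in K$. This edge is good, since $(x,t)$ belongs
to $\vep\in K$. It differs from $\vep^*$, whose cell at $x^*$ is $(x^*,t')$. So
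$x^*$ lies on the two edges $\eta,\vep^*\in H$. If $t\notin S$, then $t'\in S$ and
$\vep^*$ is mixed, hence good. The case just treated then applies to $\vep^*$ and
its cell $(x^*,t')$.

Thus every vertex of $H$ lies on two edges of $H$. By Lemma \ref{deg1} it lies on
no other edge of the lobe. The lobe is connected, so it equals $H$ and has the
stated properties. We call these lobes \emph{rings}.

\subsection*{Step 3: every active edge is a bridge or lies on a ring}
Let $E$ be the set of active edges for which this fails, and suppose
$E\ne\emptyset$. By Step 2 all edges of $E$ are inner, and $E^*=E$. Let $C$ be the
set of their cells. Let $G_0$ be the graph on $\cM$ formed by the inactive edges.
Let $G'$ be the multigraph whose vertices are the components of $G_0$ and whose
edge set is $E$. Each edge of $E$ lies on a cycle of $G$ that avoids the rings,
so $G'$ has no bridge.

Represent a circulation of $G'$ by its outflows at the cells of $C$, extended by
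zero to $\cM\times S$. Let $Z'$ be the lattice of these arrays. Any flow on active
edges with zero net outflow from each component of $G_0$ can be completed, along
inactive edges, to a circulation of $G$. In particular, each $c\in Z'$ is the
restriction of an element of $Z$, and so satisfies \eqref{r1}--\eqref{r3}.

We claim that $\tilde c(x,t)=c(x^*,t)$ belongs to $Z'$ whenever $c$ does. By
\eqref{r1} and \eqref{r2}, $\tilde c$ vanishes on cells that belong to no edge or
to a mixed edge. By \eqref{r3} it takes opposite values on the two cells of each
inner edge. So it is a flow on the inner edges. Its net outflow from each
component of $G_0$ is zero, because $x\mapsto x^*$ permutes these components.
Complete it to a circulation of $G$. This circulation vanishes on bridges. It
vanishes on mixed edges, and hence on rings by Step 2. So $\tilde c$ is supported
in $C$, which proves the claim.

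Each cell of $C$ is in the support of some $c\in Z'$. Hence $(x,t)\mapsto(x^*,t)$
permutes $C$ and preserves $Z'$. The same is true of the mirror, which sends a
cell $(x,t)$ with partner $(x',t')$ to $(x^*,t')$. Composing the two gives a
permutation of $C$,
\[
\sigma(x,t)=(x,t'),\qquad t'=\text{the shift of the partner of }(x,t),
\]
which preserves $Z'$, keeps the mask pixel, and has no fixed point. Write
$\alpha\sim\beta$ if $c(\alpha)=\pm c(\beta)$ for all $c\in Z'$, with a fixed
sign. Partners are equivalent, and $\alpha\sim\beta$ implies
$\sigma\alpha\sim\sigma\beta$.

Apply $\sigma$ to partners $(x,t)$ and $(x',t')$. We get $(x,t')\sim(x',t)$. The
object pixels of these two cells differ by $2(x-x')$, which is nonzero by
\eqref{embed}. So they belong to different edges. Since $\sigma$ is onto, every
edge of $G'$ is in series with another edge. By Lemma \ref{deg2}, $G'$ has a vertex
of degree two. The two cells of $C$ at this vertex must be some $\alpha$ and
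$\sigma\alpha$, and conservation of flow gives $\alpha\sim\sigma\alpha$.

The equivalence class $J$ of $\alpha$ is therefore invariant under $\sigma$. It
has at most two cells with a given mask pixel, since a cycle of $G'$ through one
of the corresponding edges contains them all. As $\sigma$ has no fixed point,
$\sigma^2$ is the identity on $J$.

Write $\alpha=(x,t)$, with partner $\beta=(x-d,t')$ and $d\ne0$. Then $J$ contains
$\beta$ and $\sigma\beta=(x-d,t)$. The equation $\sigma^2\beta=\beta$ says that the
partner of $(x-d,t)$ has shift $t'$. By \eqref{embed}, this partner is
$(x-2d,t')$, where $x-2d$ is computed in $\IZ^2$. Repeating the argument gives
$x-jd\in\cM$ for all $j\ge0$. This is impossible, so $E=\emptyset$.

\subsection*{Step 4: there is at most one ring}
Suppose there are at least two. Since $G$ is connected, its lobes, bridges and cut
vertices form a tree under incidence. The mirror acts on this tree and fixes each
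ring. So it fixes the path between any two rings pointwise, and each cut vertex on
that path satisfies $x=x^*$. Only the center $o=N/2$ can do so. Hence $o\in\cM$,
and every ring passes through $o$.

If $\{(o,t),(o-d,t')\}$ is one edge of a ring at $o$, the other is its mirror
$\{(o+d,t),(o,t')\}$. Thus a nonzero flow around any ring runs \emph{in the same
direction} along two edges that have the same pair of shifts. Moreover, the
coordinates of $d$ are at most $(m-1)/2$ in absolute value.

A second ring gives in the same way a pair $\{s,s'\}\ne\{t,t'\}$ and a vector
$d'$. By the bounds on $d$ and $d'$, there is a closed walk
\[
x\ \to\ x-d\ \to\ x-d-d'\ \to\ x-d'\ \to\ x
\]
in $\cM$ whose steps use the pairs $\{t,t'\}$ and $\{s,s'\}$ alternately. Its four
edges are distinct and active. By Step 3, the resulting circulation is nonzero on
an edge of some ring, and hence on that whole ring. But it runs in \emph{opposite}
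directions along any two of its edges with the same pair of shifts. This is a
contradiction.

\subsection*{Step 5: conclusion}
A cycle that meets $S$ contains a non-bridge active edge. By Steps 2 and 3 it is a
ring, and by Step 4 there is at most one.

If $S=\{t\}$, all edges of the ring are mixed. Orient the ring so that it leaves
some vertex $x$ through $(x,t)$, and let $x'$ be the next vertex. For the unit flow
around the ring, \eqref{r2} gives $c(x',t)=c(x,t)=1$. So the ring leaves $x'$
through $(x',t)$. By induction the same holds at all its vertices, and $t$ is a
hinge. \qed

\begin{thebibliography}{99}

\bibitem{BCE} T. Bendory, C.-Y. Cheng and D. Edidin, Near-optimal bounds for
signal recovery from blind phaseless periodic short-time Fourier transform,
arXiv:2112.02836.

\bibitem{BEE} T. Bendory, D. Edidin and Y. C. Eldar, Blind phaseless short-time
Fourier transform recovery, \emph{IEEE Trans. Inform. Theory} \textbf{66} (2020),
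3232--3241.

\bibitem{F12} A. Fannjiang, Absolute uniqueness of phase retrieval with random
illumination, \emph{Inverse Problems} \textbf{28} (2012), 075008.

\bibitem{F19} A. Fannjiang, Raster grid pathology and the cure, \emph{Multiscale
Model. Simul.} \textbf{17} (2019), 973--995.

\bibitem{FC} A. Fannjiang and P. Chen, Blind ptychography: uniqueness and
ambiguities, \emph{Inverse Problems} \textbf{36} (2020), 045005.

\bibitem{FS} A. Fannjiang and T. Strohmer, The numerics of phase retrieval,
\emph{Acta Numerica} \textbf{29} (2020), 125--228.

\bibitem{Hayes} M. H. Hayes, The reconstruction of a multidimensional sequence
from the phase or magnitude of its Fourier transform, \emph{IEEE Trans. Acoust.
Speech Signal Process.} \textbf{30} (1982), 140--154.

\bibitem{HM} M. H. Hayes and J. H. McClellan, Reducible polynomials in more than
one variable, \emph{Proc. IEEE} \textbf{70} (1982), 197--198.

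\bibitem{Huang} X. Huang et al., Optimization of overlap uniformness for
ptychography, \emph{Opt. Express} \textbf{22} (2014), 12634--12644.

\bibitem{Lick} D. R. Lick, Minimally $n$-line connected graphs, \emph{J. Reine
Angew. Math.} \textbf{252} (1972), 178--182.

\bibitem{Mader} W. Mader, Minimale $n$-fach kantenzusammenh\"angende Graphen,
\emph{Math. Ann.} \textbf{191} (1971), 21--28.

\bibitem{Ribet} S. M. Ribet et al., Real-space overlap is not enough: ambiguity
in nanobeam iterative ptychography, arXiv:2608.30359.

\bibitem{Stein} S. Stein, The notched cube tiles $\mathbb R^n$, \emph{Discrete
Math.} \textbf{80} (1990), 335--337.

\bibitem{T08} P. Thibault et al., High-resolution scanning X-ray diffraction
microscopy, \emph{Science} \textbf{321} (2008), 379--382.

\bibitem{T09} P. Thibault et al., Probe retrieval in ptychographic coherent
diffractive imaging, \emph{Ultramicroscopy} \textbf{109} (2009), 338--343.

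\end{thebibliography}

\end{document}
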